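\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\T{\mathbb{T}}
\def\Ac{{\cal A}} \def\Wc{{\cal W}} \def\Zc{{\cal Z}}
\def\d{\mathrm{d}} \def\e{\mathrm{e}} \def\eps{\varepsilon}
\def\Var{\mathrm{Var}} \def\Cov{\mathrm{Cov}}
\def\la{\langle} \def\ra{\rangle}
\def\ep{\hbox{ }\hfill$\Box$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{What do mean-field neural networks learn? \\
Maximum entropy extrapolation on Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham and Warin train cylindrical neural networks on random histograms and test them on very different distributions. As the number of bins grows, their training data concentrate at a single point of the Wasserstein space, the uniform law. We determine what exact minimization of the training loss then predicts on other laws. For a class of smooth mean-field functions, under a spectral gap condition and with no constraint on either network, the inner network converges uniformly to the principal components of the derivative of the target at the uniform law. The outer network evaluates the target at the law of maximal Burg entropy with the observed features. For the cumulative distribution function, the limit is Burg's spectral estimator, and its worst-case test error is optimal within a factor two. For an explicit quadratic target, the test error is the same positive constant for every latent dimension. Finally, with a fixed inner network, the local algorithm for semi-linear equations on Wasserstein space converges to an entropy closure of the dynamics. For the Kuramoto model this closure is the Ott--Antonsen equation.
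\end{abstract}

\section{Introduction}

Mean-field games and control problems lead to functions $V(x,\mu)$ of a state and of a probability measure \cite{CD}. Pham and Warin \cite{PW} proposed to learn such functions by cylindrical networks $\Psi(x,\la\varphi,\mu\ra)$, where the inner network $\varphi$ takes values in a latent space $\R^k$. They proved universal approximation in mean square with respect to the training measure. In their experiments, and in the algorithms of \cite{PW2}, the training laws are histograms with $K$ bins and normalized independent exponential weights. The test laws in \cite{PW} are a Gaussian, a Student law and a Gaussian mixture.

\vspace{1mm}

These two families are far apart. A training histogram lies at distance of order $K^{-1/2}$ from the uniform law $\lambda$, so a predictor that ignores $\mu$ already has loss $O(1/K)$. A small loss therefore says nothing about the test error. On the other hand, every histogram belongs to the support of the training measure, so \emph{minimizing} the loss does prescribe a prediction far from $\lambda$. What is this prediction?

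\vspace{1mm}

In this paper we compute it. As $K\to\infty$ with $k$ fixed, optimal networks converge to
\begin{equation}\label{answer}
V(x,\Pi\mu),\qquad \Pi\mu=\mathop{\rm argmax}\Big\{\int\log p\;:\;p \mbox{ a density},\ \int e_i\,p=\la e_i,\mu\ra,\ i\le k\Big\},
\end{equation}
where $e_1,\ldots,e_k$ are the leading singular functions of the linear derivative of $V$ at $\lambda$. The result has two parts. Theorem \ref{thouter} describes the optimal outer network, with an explicit error bound that holds for every $K$ and every inner network. Theorem \ref{thinner}, the main result, identifies the optimal inner network among all measurable functions. The difficulty is that the loss controls $\varphi$ in $L^2$, whereas the entropy maximizer is sensitive to the value of $\varphi$ on a single bin. We close this gap by expanding the loss to second order.

\vspace{1mm}

Formula \eqref{answer} gives test errors directly. For the cumulative distribution function, one of the benchmarks of \cite{PW}, the limit network is minimax optimal within a factor two, although it is trained in a vanishing neighborhood of one law. For another target, no latent dimension removes the test error, although one well chosen feature would almost remove it.

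\vspace{1mm}

We then turn to time-dependent problems. The local algorithm of \cite{PW} performs one regression on random histograms at each date. With a fixed inner network, we show that it solves the equation in which the flow of laws is replaced by its Burg entropy closure.

\vspace{1mm}

{\it Related works.} The theory of these architectures has concentrated on what they can represent: universality \cite{deepsets,PW,FNC}, approximation rates \cite{LYS}, and lower bounds on the latent dimension \cite{Wag,SNS}. We know of no earlier description of the minimizers of the loss of \cite{PW} or of their test errors. Several ingredients come from other fields. The entropy $\int\log p$ is due to Burg \cite{Burg}. Its link with exponential weights is known from the method of maximum entropy on the mean \cite{GG} and from large deviations of Dirichlet laws \cite{GO}. The representation of a uniform point of a polytope by conditioned exponential variables is due to Barvinok and Hartigan \cite{BH}. It is combined with log-concavity to estimate volumes in \cite{BR}, and limit theorems for such points are proved in \cite{GV}. Theorem \ref{thouter} is a non-asymptotic version of this conditioning principle, with no regularity hypothesis on the constraints. In all these works the constraints are given, while in Theorem \ref{thinner} they are learned. Principal components are classically optimal for \emph{linear} networks \cite{BaHo}; here the outer network is arbitrary and the data are not Gaussian. Closing a dynamics by conditional expectations goes back at least to \cite{CKK}, and entropy closures are studied in \cite{Lev}.

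\vspace{1mm}

Section \ref{secmin} states the results on minimizers, Section \ref{sectest} derives test errors, and Section \ref{secdyn} treats the local algorithm. The proofs of the theorems are in Appendix \ref{secapp}.

\vspace{2mm}

\noindent{\bf Notations.} As in the experiments of \cite{PW}, the state is one-dimensional. We scale the training domain to $[0,1]$, with Lebesgue measure $\lambda$, and divide it into $K$ bins of equal length. The bin containing $x$ has index $j(x)$. For a function $h$, we write $\la h,\mu\ra=\int h\,\d\mu$, we denote by $\bar h_j$ its average on the $j$-th bin, and by $\bar h$ the step function with these values. A step function is always constant on the bins, and $h$ is centered if $\la h,\lambda\ra=0$. The inner product and norm of $L^2(\lambda)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. With $F_\mu$ the distribution function of $\mu$, the $1$-Wasserstein distance is $\Wc_1(\mu,\mu')=\int_0^1|F_\mu-F_{\mu'}|\,\d x$.

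\section{Minimizers of the training loss}\label{secmin}

\subsection{Training measure and loss}

Let $E_1,\ldots,E_K$ be independent standard exponential variables and $w_j=E_j/\sum_lE_l$, so that $w$ is uniform on the simplex. The training law $\mu$ is the histogram giving mass $w_j$ to the $j$-th bin. This is the second generation method of \cite[Section 2.2]{PW}. For a bounded real-valued target $V$, the loss is
\[
L_K(\varphi,\Psi)=\E\int_0^1\big|V(x,\mu)-\Psi(x,\la\varphi,\mu\ra)\big|^2\mu(\d x).
\]
We fix the latent dimension $k$ and put no limit on the size of the networks. Thus $\varphi:[0,1]\to\R^k$ ranges over all bounded measurable functions, and $\Psi$ over all measurable functions. The loss depends on $\varphi$ only through $\bar\varphi$.

\subsection{The outer network}

Fix $\varphi$. After discarding redundant coordinates, we may assume that $1,\bar\varphi$ are linearly independent. Let $\Zc_K$ be the open convex set of values of $\la\varphi,\mu\ra$ over histograms with positive weights. Given $\la\varphi,\mu\ra=z\in\Zc_K$, the vector $w$ is uniform on the polytope
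\[
Q(z)=\Big\{w\in\R_+^K:\ \sum_jw_j=1,\ \sum_jw_j\bar\varphi_j=z\Big\}.
\]
Denote the corresponding expectation by $\E_z$, and set $\E_{x,z}[\,\cdot\,]=\E_z[w_{j(x)}\,\cdot\,]/\E_z[w_{j(x)}]$. The optimal outer network is a conditional expectation, unique up to null sets. We always use the version
\[
\Psi^\varphi_K(x,z)=\E_{x,z}\big[V(x,\mu)\big],\qquad z\in\Zc_K,
\]
and we write $L_K(\varphi)=L_K(\varphi,\Psi_K^\varphi)$. Let $\mu_z^K$, with density $p_z^K$, be the histogram that maximizes $\int\log p$ over $Q(z)$.

\begin{Theorem}\label{thouter}
For any $K$, $\varphi$, $x\in[0,1]$, $z\in\Zc_K$, and any measurable $h$ with $|h|\le1$,
\begin{equation}\label{conc}
\E_{x,z}\big|\la h,\mu-\mu_z^K\ra\big|\;\le\;13\,\eps,\qquad \eps:=\sqrt{\frac{(k+2)\|p_z^K\|_\infty}{K}}.
\end{equation}
In particular $\E_{x,z}\Wc_1(\mu,\mu_z^K)\le13\eps$. If $V(x,\cdot)$ is $L$-Lipschitz for $\Wc_1$ on histograms, then
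\[
\big|\Psi_K^\varphi(x,z)-V(x,\mu_z^K)\big|\;\le\;13L\eps .
\]
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{appouter}. \ep

\vspace{2mm}

To let $K\to\infty$ we use the following lemma. Its existence part is classical \cite{BL}.

\begin{Lemma}\label{lemburg}
Let $\varphi$ be Lipschitz, with $1,\varphi$ linearly independent, and let $\Zc$ be the interior of the convex hull of $\varphi([0,1])$. For $z\in\Zc$, the entropy $\int\log p$ has a unique maximizer among densities with $\int\varphi\,p=z$. It is of the form
\[
p_z=\frac1{\theta_0+\theta\cdot\varphi},
\]
with a denominator that is positive on $[0,1]$ and coefficients that are smooth in $z$. If $\varphi^K$ are inner networks with $\|\bar\varphi^K-\varphi\|_\infty\to0$, then each compact subset of $\Zc$ lies in $\Zc_K$ for large $K$, and on this subset $\|p_z^K-p_z\|_\infty\le C\|\bar\varphi^K-\varphi\|_\infty$.
\end{Lemma}
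\noindent{\bf Proof.} See Appendix \ref{appburg}. \ep

\vspace{2mm}

Let $\mu_z$ be the law with density $p_z$. We call a law $\mu^{test}$ on $[0,1]$ \emph{admissible} for $\varphi$ if $z=\la\varphi,\mu^{test}\ra$ lies in $\Zc$, and we then set $\Pi_\varphi\mu^{test}=\mu_z$. Admissibility means that no nonzero nonnegative function in the span of $1,\varphi$ vanishes $\mu^{test}$-a.e. It holds for every law with full support.

\subsection{The inner network}

We now optimize over $\varphi$ as well, for targets of the following form.

\vspace{2mm}

\noindent{\bf (H)} $V(x,\mu)=\Phi(x,\la\psi_x,\mu\ra)$. The function $(x,y)\mapsto\psi_x(y)\in\R^m$ is bounded and measurable, with $\int_0^1|\psi_x(y)-\psi_x(y')|\,\d x\le C|y-y'|$. The function $\Phi$ is measurable and $C^3$ in its second argument, and it is bounded on bounded sets together with these three derivatives.

\vspace{2mm}

Since $\psi_x$ depends on $x$, such a function need not be cylindrical. Cases A, C, D and E of \cite[Section 3]{PW} satisfy {\bf (H)}. The centered linear derivative of $V(x,\cdot)$ at $\lambda$ is
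\[
a_x(y)=\nabla\Phi(x,\la\psi_x,\lambda\ra)\cdot\big(\psi_x(y)-\la\psi_x,\lambda\ra\big).
\]
Let $\Gamma$ be the nonnegative operator on $L^2(\lambda)$ with kernel $\int_0^1a_x(y)a_x(y')\,\d x$. Denote its eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$, and corresponding orthonormal eigenfunctions by $e_1,e_2,\ldots$. The kernel is Lipschitz, so $e_i$ is Lipschitz and centered when $\gamma_i>0$.

\begin{Theorem}\label{thinner}
Assume {\bf (H)} and $\gamma_k>\gamma_{k+1}$, and set $e=(e_1,\ldots,e_k)$. Then
\[
\lim_{K\to\infty}K\inf_\varphi L_K(\varphi)=\sum_{i>k}\gamma_i .
\]
Let $\varphi^K$ be any inner networks with $L_K(\varphi^K)\le\inf_\varphi L_K(\varphi)+o(K^{-2})$.
\begin{itemize}
\item[(i)] After invertible affine changes of the latent coordinates, $\|\bar\varphi^K-e\|_\infty\to0$.
\item[(ii)] For every law $\mu^{test}$ that is admissible for $e$,
\[
\sup_{x\in[0,1]}\Big|\Psi_K^{\varphi^K}\big(x,\la\bar\varphi^K,\mu^{test}\ra\big)-V\big(x,\Pi_e\mu^{test}\big)\Big|\;\longrightarrow\;0 .
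\]
\end{itemize}
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{appinner}. \ep

\vspace{2mm}

Using $\bar\varphi^K$ in (ii) amounts to feeding the network with the histogram of the test law. Some such convention is needed, because the loss does not see the variations of $\varphi$ inside a bin.

\begin{Remark}
The tolerance $o(K^{-2})$ is sharp for (i). Adding $1$ to one coordinate of $\bar\varphi^K$ on a single bin destroys uniform convergence, and by the expansion \eqref{expansion} it costs only $O(K^{-2})$.
\end{Remark}

\begin{Remark}
These results concern the population loss, with the outer network optimized exactly. For large $K$ the features of a fixed test law are rarely visited during training. We make no claim about how closely a finite run of stochastic gradient descent approaches the minimizer there.
\end{Remark}

\section{Test errors}\label{sectest}

We call $(x,\mu^{test})\mapsto V(x,\Pi_e\mu^{test})$ the \emph{limit network}. Our first example is Case E of \cite{PW}.

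\begin{Corollary}
Let $V(x,\mu)=F_\mu(x)$ and $k\ge1$. Then $e_i(y)=\sqrt2\cos(i\pi y)$, and every law with infinite support is admissible. The limit network returns the distribution function of Burg's estimator of order $k$: the density that is the reciprocal of a cosine polynomial of degree at most $k$ and has the first $k$ cosine moments of $\mu^{test}$. Moreover
\[
\int_0^1\big|V(x,\mu^{test})-V(x,\Pi_e\mu^{test})\big|\,\d x\;\le\;\frac1{k+1}.
\]
For any cylindrical network of latent dimension $k$, the supremum of this error over laws with infinite support is at least $\frac1{2(k+1)}$.
\end{Corollary}
\noindent{\bf Proof.} Here $a_x(y)=1_{y\le x}-x$, so $(h,\Gamma h)=\int_0^1(\int_0^xh)^2\d x$ for centered $h$. This form is diagonal in the cosine basis, with $\gamma_i=(i\pi)^{-2}$. A nonzero cosine polynomial has finitely many zeros, which gives admissibility.

The error equals $\Wc_1(\mu^{test},\Pi_e\mu^{test})$. By Favard's theorem \cite[Chapter 7]{DL}, a $2\pi$-periodic $1$-Lipschitz function is within $\pi/(2(k+1))$ of a trigonometric polynomial of degree $k$. By even extension and scaling, a $1$-Lipschitz function on $[0,1]$ is then within $1/(2(k+1))$ of the span of $1,e$. The two laws agree on this span, and the upper bound follows by duality.

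Given any $\varphi$, some nonzero signed measure on the $k+2$ points $l/(k+1)$, $0\le l\le k+1$, annihilates $1$ and $\varphi$. Its normalized positive and negative parts have the same features and are at $\Wc_1$-distance at least $1/(k+1)$. Mix both with a small multiple of $\lambda$. The network has the same output on the two mixtures, so on one of them its error is at least half their distance. \ep

\vspace{2mm}

The second example shows that the loss can select the wrong features for every $k$.

\begin{Corollary}
For $\alpha>0$, let
\[
V(x,\mu)=\Big(\int\cos(\pi y)\,\mu(\d y)\Big)^2+\alpha\sum_{i\ge1}2^{-i}\cos(2\pi ix)\int\cos(2\pi iy)\,\mu(\d y).
\]
Some cylindrical function of latent dimension one is uniformly within $\alpha$ of $V$. Yet at the law with density $1+\cos(\pi y)$, the error of the limit network is $1/4$, for every $x$, every $\alpha$ and every $k$.
\end{Corollary}
\noindent{\bf Proof.} The first term of $V$ proves the first claim. Its derivative vanishes at $\lambda$, so $e_i(y)=\sqrt2\cos(2\pi iy)$ and $\gamma_i=\alpha^24^{-i-1}$. All these features vanish on the test law. Hence $\Pi_e\mu^{test}=\lambda$ and the prediction is $0$, whereas $V(x,\mu^{test})=1/4$. \ep

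\section{The local algorithm for dynamic mean-field problems}\label{secdyn}

\subsection{Convergence to an entropy closure}

We work on the circle $\T=\R/\mathbb Z$, so that the state cannot leave the training domain. Its distance $\Wc_1$ is at most that of $[0,1]$. Let $\sigma\ge0$, and assume that $b(x,\mu)$, $g(x,\mu)$, $f(t,x,\mu,y)$ and $\partial_yf$ are bounded and Lipschitz, for $\Wc_1$ in the measure argument. Given a continuous flow of laws $m=(m_t)$, let $u^m$ be the bounded solution of
\[
u^m(t,x)=\E\Big[g(X_T,m_T)+\int_t^Tf\big(s,X_s,m_s,u^m(s,X_s)\big)\d s\Big],
\]
where $\d X_s=b(X_s,m_s)\d s+\sigma\d W_s$ and $X_t=x$. When $m$ is the McKean--Vlasov flow started from $\mu^{test}$, the number $u^m(0,x)$ is the value at $(0,x,\mu^{test})$ of the solution of the semi-linear equation on Wasserstein space.

We consider the backward regression algorithm of \cite[Section 4.3]{PW} with the same inner network $\varphi\in C^3(\T;\R^k)$ at all dates, where $1,\varphi$ are linearly independent. Only the outer networks are trained; we do not treat inner networks that are learned anew at each date. Let $\Delta t=T/N_T$ and $t_i=i\Delta t$. Draw a training histogram $\mu$ and $X\sim\mu$, set $X'=X+b(X,\mu)\Delta t+\sigma W_{\Delta t}$, and let $\mu'$ be the law of $X'$ given $\mu$. Starting from $U_{N_T}=g$, the algorithm sets $U_i(x,\mu)=\Psi_i(x,\la\varphi,\mu\ra)$, where
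\begin{equation}\label{local}
\Psi_i(x,z)\in\mathop{\rm argmin}_{y\in\R}\ \E_{x,z}\big|U_{i+1}(X',\mu')-y+f(t_i,x,\mu,y)\Delta t\big|^2,\qquad z\in\Zc_K .
\end{equation}
Here $X=x$, and the expectation also runs over $W$. Outside $\Zc_K$ we set $\Psi_i=0$.

Let $\Ac_\mu=b(\cdot,\mu)\partial_x+\frac{\sigma^2}2\partial_{xx}$. The Burg closure of the McKean--Vlasov flow is
\begin{equation}\label{closure}
\dot z(t)=\big\la\Ac_{m_t}\varphi,m_t\big\ra,\qquad m_t=\mu_{z(t)},\qquad z(0)=\la\varphi,\mu^{test}\ra .
\end{equation}

\begin{Theorem}\label{thdyn}
Let $\mu^{test}$ be admissible for $\varphi$. Then \eqref{closure} has a unique solution, which stays in $\Zc$ for all $t\ge0$. There is a constant $C$ such that, for all large $K$ and $N_T$,
\[
\sup_{x\in\T}\big|U_0(x,\mu^{test})-u^m(0,x)\big|\;\le\;C\big(K^{-1/2}+\Delta t^{1/2}\big),
\]
where $m$ is the flow in \eqref{closure}.
\end{Theorem}
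\noindent{\bf Proof.} See Appendix \ref{appdyn}. \ep

\subsection{An example: the Kuramoto model}

Rescale the circle to length $2\pi$. Take $b(x,\mu)=\kappa\int\sin(y-x)\mu(\d y)$ with $\kappa>0$, and $\varphi=(\cos,\sin)$, and identify the features with $z=\int\e^{\mathrm iy}\mu(\d y)$. The Poisson kernel $(1-|z|^2)/(2\pi|\e^{\mathrm iy}-z|^2)$ has first moment $z$, and its reciprocal is affine in $\varphi$. It is therefore $p_z$. The true flow satisfies
\[
\dot z=\frac\kappa2\Big(z-\bar z\int\e^{2\mathrm iy}\mu_t(\d y)\Big)-\frac{\sigma^2}2z,
\]
where $\bar z$ is the complex conjugate. The second moment of the Poisson kernel is $z^2$, so \eqref{closure} reads
\[
\dot z=\frac\kappa2\,z\,(1-|z|^2)-\frac{\sigma^2}2z .
\]
This is the equation of Ott and Antonsen \cite{OA}. They derive it, without noise, for initial laws of a special form. The algorithm applies it to every admissible test law. For the density proportional to $1+2c\cos y$, $0<c\le1/2$, the two values of $\dot z(0)$ differ by $\kappa c^3/2$. Hence, with $f=0$, $g(x,\mu)=\la\cos,\mu\ra$ and $T$ small, the limit of the algorithm is not the solution of the original equation.

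\appendix

\section{Proofs of the limit theorems}\label{secapp}

We use the following facts on log-concave laws.
\begin{itemize}
\item[(L1)] Linear images of log-concave laws are log-concave. A centered log-concave real variable satisfies $\|Y\|_{L^p}\le C_p\|Y\|_{L^2}$, and a nonnegative one satisfies $\E Y^2\le2(\E Y)^2$. See \cite[Chapter 2]{BGVV}.
\item[(L2)] A log-concave density $F$ on $\R^n$ with mean zero satisfies $\sup F\le\e^nF(0)$ \cite{Fra}.
\item[(L3)] If log-concave laws on $\R^n$ converge weakly to a law with invertible covariance, then they converge in total variation \cite[Proposition 2]{CS}.
\end{itemize}

\subsection{Proof of Theorem \ref{thouter}}\label{appouter}

Set $n=k+2$. The bound \eqref{conc} is trivial if $\eps>1/2$ or if $\bar h$ lies in the span of $1,\bar\varphi$. We exclude these cases.

\vspace{1mm}

\noindent{\it Step 1: Exponential representation.} We follow \cite{BH}. The weights $w^*$ of $\mu_z^K$ are positive, and Lagrange's condition gives $1/w_j^*=\theta_0+\theta\cdot\bar\varphi_j$. The vector $(w_j^*E_j)_j$ has density proportional to $\exp(-\sum_jw_j/w_j^*)$ on $\R^K_+$, and this density is constant on $Q(z)$. The vector
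\[
Y=\sum_jw_j^*(E_j-1)\,(1,\bar\varphi_j,\bar h_j)\in\R^n
\]
is centered. It has a log-concave density $F$, obtained by integrating over fibers. By Fubini's theorem, $F_0(t)=F(0,\ldots,0,t)$ is proportional to the density of $\la h,\mu-\mu_z^K\ra$ when $w$ is uniform on $Q(z)$.

\vspace{1mm}

\noindent{\it Step 2: Decay of $F_0$.} We have $\max_jw_j^*=\eps^2/n$, and $\E\e^{t(E_j-1)}\le\e^{t^2}$ for $|t|\le1/2$. For $s=\pm n/\eps$ it follows that $\E\e^{sY_n}\le\exp(s^2\sum_j(w_j^*)^2)\le\e^n$. Let $M=\sup F$. For $v,v'\in\R^n$,
\[
F\Big(\frac{v+v'}2\Big)\ge\sqrt{F(v)F(v')}\ge\sqrt{F(v)/M}\;F(v').
\]
Multiply by $\e^{s(v_n+v_n')/2}$ and integrate in $v'$. Since $\E\e^{sY_n/2}\ge1$, we get $2^n\e^n\ge\sqrt{F(v)/M}\,\e^{sv_n/2}$. By (L2),
\[
F_0(t)\le(4\e^3)^n\,\e^{-n|t|/\eps}F_0(0).
\]
As $n\ge2$, this gives $F_0(\pm t_0)\le F_0(0)/\e$ for $t_0=5\eps$.

\vspace{1mm}

\noindent{\it Step 3: Conclusion.} We claim that $\int_0^\infty t^2F_0\le3t_0^2\int_0^\infty F_0$. This is clear if $F_0(t_0)=0$. Otherwise $F_0(t_0)=\e^{-c}F_0(0)$ with $c\ge1$. By log-concavity, $F_0$ lies above $F_0(0)\e^{-ct/t_0}$ on $[0,t_0]$ and below it on $[t_0,\infty)$. Hence
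\[
\int_0^\infty(t^2-t_0^2)F_0\le F_0(0)\,t_0^3\Big(\frac2{c^3}-\frac1c\Big)\le\frac{F_0(0)t_0^3}c,\qquad
\int_0^\infty F_0\ge\frac{F_0(0)t_0}{2c},
\]
which proves the claim. The same holds on the negative half-line, so $\E_z|\la h,\mu-\mu_z^K\ra|^2\le75\eps^2$. By (L1), $\E_z[w_j^2]\le2(\E_zw_j)^2$. The Cauchy--Schwarz inequality now gives \eqref{conc}, since $\sqrt{150}<13$. The other assertions follow by taking $h=1_{[0,y]}$ and integrating in $y$. \ep

\subsection{Proof of Lemma \ref{lemburg}}\label{appburg}

Consider the strictly convex function
\[
J(\theta_0,\theta)=\theta_0+\theta\cdot z-\int_0^1\log q,\qquad q=\theta_0+\theta\cdot\varphi,
\]
on the closed cone $\{q\ge0\}$. It is lower semicontinuous by Fatou's lemma. Since $z\in\Zc$, we have $\theta_0+\theta\cdot z\ge c|(\theta_0,\theta)|$ on this cone, so $J$ attains its minimum. If the minimizing $q$ had a zero, then $\int1/q=\infty$ because $q$ is Lipschitz, and adding a small constant to $q$ would decrease $J$. Thus $q>0$, and $\nabla J=0$ reads
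\begin{equation}\label{dual}
\int_0^1\frac{(1,\varphi)}{\theta_0+\theta\cdot\varphi}=(1,z).
\end{equation}
For any density $p$ with $\int\varphi\,p=z$, we have $\int\log(pq)\le\int pq-1=0$, with equality only if $p=1/q$.

The left side of \eqref{dual} is smooth in $(\theta_0,\theta,\varphi)\in\R^{k+1}\times L^\infty$ where the denominator is bounded away from zero. Its derivative in $(\theta_0,\theta)$ is negative definite. The implicit function theorem gives smoothness in $z$. Locally uniformly in $z$, it also gives a solution with $\bar\varphi^K$ in place of $\varphi$, at distance $O(\|\bar\varphi^K-\varphi\|_\infty)$. This solution defines a positive histogram with features $z$. By the inequality above, it is $p_z^K$. \ep

\subsection{Proof of Theorem \ref{thinner}}\label{appinner}

Conditional variances are not continuous under weak convergence in general, but they are for log-concave laws.

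\begin{Lemma}\label{lemcont}
Let $(A_K,Z_K)$ be log-concave random vectors that are bounded in every $L^p$ and converge in law to $(A,Z)$, where $Z$ has invertible covariance. Then $\E\,\Var(q(A_K)\,|\,Z_K)\to\E\,\Var(q(A)\,|\,Z)$ for every polynomial $q$.
\end{Lemma}
\noindent{\bf Proof.} Choose a maximal family $B$ of coordinates of $A$ such that $(B,Z)$ has invertible covariance. Then $A$ is an affine function of $(B,Z)$, and $A_K$ is the same function of $(B_K,Z_K)$ up to an error that tends to $0$ in every $L^p$. So it suffices to treat polynomials in $(B_K,Z_K)$, and by truncation, functions $q$ bounded by a constant $M$. In that case the expected conditional variance is the infimum of $\E|q(B_K,Z_K)-h(Z_K)|^2$ over $|h|\le M$. This is continuous in total variation, and (L3) applies. \ep

\vspace{2mm}

\noindent{\it Step 1: Preliminaries.} Let $\d\P^x=Kw_{j(x)}\d\P$. Under $\P^x$, the vector $w$ has the Dirichlet law with parameter $2$ at $j(x)$ and $1$ elsewhere, which is log-concave. Set
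\[
\xi(h)=\sqrt K\,\la h,\mu-\lambda\ra=\xi(\bar h).
\]
For random variables, $O(\cdot)$ and $o(\cdot)$ refer to the $L^p$ norm under $\P$ and $\P^x$, for each fixed $p<\infty$ as $K\to\infty$, uniformly in $x$. Bounds pass from $\P$ to $\P^x$ because $\E(Kw_j)^2\le2$. For centered $h$ we have $\E\xi(h)^2=\frac K{K+1}\|\bar h\|^2$. By (L1) and by Minkowski's inequality respectively,
\begin{equation}\label{moments}
\xi(h)=O(\|h\|),\qquad\la h,\mu\ra=O(\la|h|,\lambda\ra).
\end{equation}
The law $\P^x$ is obtained by adding an independent exponential variable to $E_{j(x)}$. So, jointly over centered $h$, the law of $\xi(h)$ under $\P^x$ is the law under $\P$ of
\begin{equation}\label{coupling}
(1-\tau)\,\xi(h)+\sqrt K\,\tau\,\bar h(x),\qquad\tau\sim{\rm Beta}(1,K)\mbox{ independent of }w .
\end{equation}

For a centered step function $h$, let $D_h=\sum_jw_j(\bar h_j-\la h,\mu\ra)\partial_{w_j}$. It generates a complete flow on the open simplex, which multiplies $w_j$ by $\e^{t\bar h_j}$ and renormalizes. Its divergence with respect to the Dirichlet law with parameters $(\alpha_j)$ is $\sum_j\alpha_j(\bar h_j-\la h,\mu\ra)$. Hence, if $F$ is $C^1$ on the open simplex and $F,D_hF$ are integrable,
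\begin{equation}\label{ibp}
\E[F\xi(h)]=\frac{\E[D_hF]}{\sqrt K},\qquad
\E^x[F\tilde\xi(h)]=\frac{\sqrt K}{K+1}\E^x[D_hF],\qquad
\tilde\xi(h):=\xi(h)-\frac{\sqrt K}{K+1}h(x).
\end{equation}
For centered step functions $h,h'$,
\begin{equation}\label{cov}
D_h\la h',\mu\ra=\Cov_\mu(h,h')=(h,h')+K^{-1/2}\xi(hh')-K^{-1}\xi(h)\xi(h').
\end{equation}

Let $h$ be bounded and centered, and let $v_K$ be centered and tend to $0$ weakly in $L^2$. Set $\chi_K(t)=\E\exp(\mathrm it\xi(h)+\mathrm i\xi(v_K))$. The functions $\bar h\bar v_K$ are bounded in $L^2$, so \eqref{moments}, \eqref{ibp} and \eqref{cov} give $\chi_K'(t)=-t\|h\|^2\chi_K(t)+o(1)$, locally uniformly in $t$. Therefore
\begin{equation}\label{clt}
\E\e^{\mathrm i\xi(h)+\mathrm i\xi(v_K)}=\e^{-\|h\|^2/2}\,\E\e^{\mathrm i\xi(v_K)}+o(1).
\end{equation}
By \eqref{moments} this extends to all centered $h\in L^2$. So $\xi$ converges in finite-dimensional laws to the isonormal Gaussian process $\Xi$ on centered functions, and it is asymptotically independent of $\xi(v_K)$. By \eqref{moments} and \eqref{coupling}, the convergence to $\Xi$ also holds under each $\P^x$.

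Finally, Taylor's formula gives
\begin{equation}\label{taylor}
\sqrt K\big(V(x,\mu)-V(x,\lambda)\big)=\xi(a_x)+N_x,\qquad N_x=K^{-1/2}H_x(\xi(\psi_x))+O(K^{-1}),
\end{equation}
where the quadratic forms $H_x$ have bounded coefficients. The loss $L_K(\varphi)$ depends only on the span of $1,\bar\varphi$. We may thus take the coordinates of $\varphi$ to be centered orthonormal step functions, at most $k$ in number. With $Z=\xi(\varphi)$,
\[
\ell_K(\varphi):=KL_K(\varphi)=\int_0^1\E^x\Var^x\big(\xi(a_x)+N_x\,\big|\,Z\big)\,\d x .
\]

\vspace{1mm}

\noindent{\it Step 2: Convergence of the features in $L^2$.} Let $\ell_*=\sum_{i>k}\gamma_i$. The inner network $e$ with an affine outer network shows that $\limsup_K\inf\ell_K\le\ell_*$. Hence $\limsup_K\ell_K(\varphi^K)\le\ell_*$.

Any subsequence has a further subsequence along which the number of coordinates of $\varphi^K$ is constant, $\varphi^K\to\varphi^\infty$ weakly in $L^2$, the vector $\xi(\varphi^K-\varphi^\infty)$ converges in law to some $Z'$, and $\varphi^K(x)/\sqrt K\to0$ for a.e.\ $x$. By \eqref{clt} and \eqref{coupling}, for a.e.\ $x$ the pair $(\xi(a_x),\xi(\varphi^K))$ converges in law under $\P^x$ to $(\Xi(a_x),Z_\infty)$, where
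\[
Z_\infty=G+Z',\qquad G=\Xi(\varphi^\infty),\qquad Z'\mbox{ is independent of }\Xi .
\]
The covariance of $Z_\infty$ is the identity. Let $P$ be the orthogonal projection on the span of $\varphi^\infty$. By Lemma \ref{lemcont} and Fatou's lemma,
\[
\ell_*\ge\liminf_K\ell_K(\varphi^K)\ge\int_0^1\|a_x-Pa_x\|^2\d x+\int_0^1\E\,\Var\big(\Xi(Pa_x)\,|\,Z_\infty\big)\d x .
\]
The first integral equals ${\rm tr}\,\Gamma(I-P)$, which is at least $\ell_*$. This proves the limit of the optimal loss. Since $\gamma_k>\gamma_{k+1}$, equality forces $\varphi^\infty$ to be a basis of the span of $e$. In particular $\varphi^K$ has $k$ coordinates.

The second integral then equals $\sum_{i\le k}\gamma_i\E\,\Var(\Xi(e_i)|Z_\infty)$, and it must vanish. So $G$, and hence $Z'$, is a function of $Z_\infty$. But $G$ has a positive density on $\R^k$, so the conditional law of $Z'$ given $Z_\infty$ is equivalent to the law of $Z'$. Thus $Z'$ is constant and $G$ has identity covariance. This means that $\varphi^\infty$ is orthonormal, and so $\varphi^K\to\varphi^\infty$ strongly. We conclude that, along the whole sequence, the span of $\varphi^K$ converges in $L^2$ to the span of $e$.

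\vspace{1mm}

\noindent{\it Step 3: Reduction to a second-order expansion.} Let $\Gamma_K=\int\bar a_x\otimes\bar a_x\,\d x$. Its kernel converges uniformly to that of $\Gamma$. For large $K$ its top $k$ eigenvalues are therefore separated from the others by a fixed gap, and the corresponding space has an orthonormal basis $e^K$ that tends to $e$ in $L^2$. We have $e^K=M_K^{-1}\Gamma_Ke^K$, where $M_K$ is the matrix with entries $(e^K_i,\Gamma_Ke^K_l)$. Hence $e^K\to e$ uniformly.

Write $\varphi=\varphi^K$, rotated so that $\delta=\|\varphi-e^K\|$ is minimal. By Step 2, $\delta\to0$. Let $r_x$ and $r_x^0$ be the components of $\bar a_x$ orthogonal to $\varphi$ and to $e^K$ respectively, and set
\[
\Delta=\int_0^1\big(\|r_x\|^2-\|r_x^0\|^2\big)\d x={\rm tr}\,\Gamma_K(P_{e^K}-P_\varphi),
\]
where $P_{e^K}$ and $P_\varphi$ project on the two spans. Let $\vartheta_i$ be the principal angles between these spans. By the spectral gap, $\Delta$ is bounded above and below by constant multiples of $\sum_i\sin^2\vartheta_i$. Also $\delta^2=2\sum_i(1-\cos\vartheta_i)$. So $c\delta^2\le\Delta\le C\delta^2$. In Steps 4 and 5 we use only $\delta\to0$ to prove that
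\begin{equation}\label{expansion}
\ell_K(\varphi)-\ell_K(e^K)=\Delta+o(\rho^2),\qquad\rho:=\delta+K^{-1/2}.
\end{equation}
By assumption the left side is at most $o(1/K)$. Hence $K\delta^2\to0$. Since $\varphi-e^K$ is a step function, $\|\varphi-e^K\|_\infty\le\sqrt K\delta\to0$, which is (i).

Assertion (ii) follows. Affine changes of the latent coordinates do not alter the prediction. By (i) and Lemma \ref{lemburg}, the points $z_K=\la\bar\varphi^K,\mu^{test}\ra$ lie in $\Zc_K$ for large $K$, and $p^K_{z_K}$ converges uniformly to the density of $\Pi_e\mu^{test}$. It remains to apply \eqref{conc} to the coordinates of $\psi_x$.

To prove \eqref{expansion}, set $R_x=\xi(r_x)+N_x$. Since $\xi(a_x)-\xi(r_x)$ is a function of $Z$,
\begin{equation}\label{split}
\ell_K(\varphi)=\int_0^1\E^x[R_x^2]\,\d x-\int_0^1\E^x\big[\E^x[R_x|Z]^2\big]\,\d x .
\end{equation}
We compare each integral with its value for $e^K$. The functions $e^K$ and $r_x^0$ are uniformly bounded. With $\zeta=|\varphi-e^K|+\delta$, we have
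\begin{equation}\label{zeta}
|r_x-r_x^0|\le C\zeta\ \mbox{ pointwise},\qquad\|\zeta\|\le2\delta,\qquad\|\zeta\|_\infty\le2\sqrt K\delta .
\end{equation}

\vspace{1mm}

\noindent{\it Step 4: The first integral.} By \eqref{coupling},
\[
\E^x[\xi(r_x)^2]=\frac{K^2}{(K+1)(K+2)}\Big(\|r_x\|^2+\frac2Kr_x(x)^2\Big),
\]
and $\int(r_x(x)^2-r_x^0(x)^2)\d x=O(\delta)$ by \eqref{zeta}. For the cross term, let $v,h,h'$ be centered step functions with $h,h'$ bounded. Apply \eqref{ibp} in the direction $v$ to $F=\xi(h)\xi(h')$. Using \eqref{cov}, and the fact that $\E^x\xi(h)$ and $\E^x\xi(h')$ are $O(K^{-1/2})$, we get
\[
\E^x[\xi(v)\xi(h)\xi(h')]=O\big(K^{-1/2}(\|v\|+|v(x)|)\big).
\]
With \eqref{taylor} and \eqref{zeta}, this gives $\int\E^x[\xi(r_x-r_x^0)N_x]\d x=O(\delta/K)$. The term $N_x^2$ does not depend on $\varphi$. So the first integral in \eqref{split} exceeds its value for $e^K$ by $\Delta+O(\delta/K)=\Delta+o(\rho^2)$.

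\vspace{1mm}

\noindent{\it Step 5: The second integral.} In this step, subscripts on $\varphi$ denote its coordinates. Let $\Sigma$ be the covariance matrix of $\varphi$ under $\mu$. We first show that $\Sigma^{-1}=O(1)$. Choose points $y_0,\ldots,y_k$ such that the $e(y_l)$ are affinely independent, and a small $c_0>0$. Since $e$ is continuous and $\|\varphi-e\|\to0$, there are unions $A_l$ of at least $cK$ bins on which $|\varphi-e(y_l)|\le c_0$. For each unit vector $v$ and each $t\in\R$, the function $|v\cdot\varphi-t|$ is then at least a fixed positive constant on one of the $A_l$. Hence $\Sigma\ge c\min_l\mu(A_l)\,I$. Under $\P$, each $\mu(A_l)$ has a Beta law with first parameter at least $cK$ and parameter sum $K$. Its negative moments of any fixed order are bounded for large $K$, as required.

Set $\beta=\Sigma^{-1}\Cov_\mu(\varphi,r_x)\in\R^k$. By \eqref{cov}, the vector field $D_{r_x}-\sum_i\beta_iD_{\varphi_i}$ annihilates $Z$. For a smooth function $F$ on $\R^k$, apply \eqref{ibp} to $F(Z)$ in the direction $r_x$, and to $\beta_iF(Z)$ in the direction $\varphi_i$. On subtracting, the derivatives of $F$ cancel, and we obtain
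\begin{equation}\label{identity}
\E^x[\xi(r_x)|Z]=\E^x\Big[\frac{\sqrt K}{K+1}\Big(r_x(x)-\sum_iD_{\varphi_i}\beta_i\Big)+\beta\cdot\tilde\xi(\varphi)\ \Big|\ Z\Big].
\end{equation}

We expand the right side. By \eqref{zeta}, the products $\varphi_i\varphi_l$ and $r_x\varphi_i$ are within $C(\delta+\sqrt K\delta^2)$ of $e_i^Ke_l^K$ and $r_x^0e_i^K$ in $L^2$. By \eqref{moments} and \eqref{cov},
\[
\Sigma^{-1}=I+o(1),\qquad\beta=K^{-1/2}\xi(r_x^0e^K)+o(\rho),\qquad\tilde\xi(\varphi)=\xi(e^K)+o(1).
\]
Let $M(h_1,h_2,h_3)=D_{h_1}\Cov_\mu(h_2,h_3)$, which is the joint third central moment under $\mu$. Differentiating $\beta$ gives
\[
\sum_iD_{\varphi_i}\beta_i=\sum_{i,l}(\Sigma^{-1})_{il}\Big(M(\varphi_i,\varphi_l,r_x)-\sum_s\beta_sM(\varphi_i,\varphi_l,\varphi_s)\Big).
\]
Take $h_1,h_2,h_3$ among $r_x$ and the $\varphi_i$, and let $h_1^0,h_2^0,h_3^0$ be their counterparts among $r_x^0$ and the $e_i^K$. The two triple products differ by at most $C(\zeta+\zeta^3)$, whose integral is $O(\delta+\sqrt K\delta^3)$. Centering under $\mu$ changes a third moment by $O(K^{-1/2})$. So \eqref{moments} yields
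\[
K^{-1/2}M(h_1,h_2,h_3)=K^{-1/2}\la h_1^0h_2^0h_3^0,\lambda\ra+o(\rho).
\]
Lastly, $r_x(x)-r_x^0(x)$ is $O(\delta)$ in $L^2(\d x)$. Combining these estimates with \eqref{identity} and \eqref{taylor}, we get
\[
\E^x[R_x|Z]=K^{-1/2}\,\E^x[T_x|Z]+o(\rho)\qquad\mbox{in }L^2(\d x\,\d\P^x),
\]
where
\[
T_x=r_x^0(x)-\big\la r_x^0|e^K|^2,\lambda\big\ra+\xi(r_x^0e^K)\cdot\xi(e^K)+H_x(\xi(\psi_x)).
\]
The variable $T_x$ is $O(1)$ and does not depend on $\varphi$. The second integral in \eqref{split} is thus
\[
\frac1K\int_0^1\Big(\E^x[T_x^2]-\E^x\Var^x(T_x|Z)\Big)\d x+o(\rho^2).
\]
The same formula holds for $e^K$, with $Z=\xi(e^K)$. For fixed $x$, up to an additive constant, $T_x$ is a fixed polynomial in $A_K=(\xi(r_x^0e^K),\xi(e^K),\xi(\psi_x))$. The functions $r_x^0e^K$, $e^K$ and $\varphi$ converge in $L^2$. So $(A_K,\xi(\varphi))$ and $(A_K,\xi(e^K))$ have the same Gaussian limit under $\P^x$. By Lemma \ref{lemcont} and dominated convergence, the two values of the second integral differ by $o(\rho^2)$. With Step 4, this proves \eqref{expansion}. \ep

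\subsection{Proof of Theorem \ref{thdyn}}\label{appdyn}

\noindent{\it Step 1: The closed flow stays in $\Zc$.} The map $\mu\mapsto\la\Ac_\mu\varphi,\mu\ra$ is Lipschitz for $\Wc_1$. By Lemma \ref{lemburg}, \eqref{closure} has a unique maximal solution in $\Zc$. Let $S(z)=\int\log p_z$, and write $p=1/q$ for the density of $m_t$. Since $q$ lies in the span of $1,\varphi$,
\[
\frac{\d}{\d t}S(z(t))=\int q\,\partial_tp=\int\frac{\Ac_{m_t}q}q
=\int\partial_xb\,\log p+\frac{\sigma^2}2\int|\partial_x\log p|^2\ \ge\ -C\big(2-S(z(t))\big).
\]
In the last step we used $\int|\log p|\le2-\int\log p$. So $S(z(t))$ is bounded below on bounded time intervals.

Suppose that $z_n$ tends to a boundary point of $\Zc$. A supporting hyperplane gives a nonzero $q\ge0$ in the span of $1,\varphi$ with $\la q,\mu_{z_n}\ra\to0$. Then $\mu_{z_n}(A)\to0$ for a set $A=\{q\ge c\}$ of positive length. By Jensen's inequality,
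\[
S(z_n)\le\lambda(A)\log\frac{\mu_{z_n}(A)}{\lambda(A)}+1\longrightarrow-\infty .
\]
Hence the solution is global. Fix $r>0$ such that the closed $r$-neighborhood of $z([0,T])$ lies in $\Zc$. On this neighborhood, Theorem \ref{thouter} and Lemma \ref{lemburg} give, for large $K$,
\begin{equation}\label{tube}
\E_{x,z}\Wc_1(\mu,m_{t_i})\le C\,d_i(z),\qquad d_i(z):=K^{-1/2}+\Delta t^{1/2}+|z-z(t_i)| .
\end{equation}

\vspace{1mm}

\noindent{\it Step 2: One step of the algorithm.} The first-order condition in \eqref{local}, at $y=\Psi_i(x,z)$, is
\[
y=\frac{\E_{x,z}\big[(U_{i+1}(X',\mu')+f\Delta t)(1-\partial_yf\,\Delta t)\big]}{\E_{x,z}[1-\partial_yf\,\Delta t]},
\]
with $f$ and $\partial_yf$ evaluated at $(t_i,x,\mu,y)$. For small $\Delta t$ this is an average with positive weights, so $|\Psi_i|\le\|g\|_\infty+T\|f\|_\infty$. If $|z-z(t_i)|\le r$, we use \eqref{tube} to replace $\mu$ by $m_{t_i}$ in $f$ and $\partial_yf$, which gives
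\begin{equation}\label{onestep}
\Big|y-\E_{x,z}[U_{i+1}(X',\mu')]-f(t_i,x,m_{t_i},y)\Delta t\Big|\le C\Delta t\,d_i(z).
\end{equation}
By Taylor's formula, $z'=\la\varphi,\mu'\ra$ differs from $z+\Delta t\la\Ac_\mu\varphi,\mu\ra$ by at most $C\Delta t^{3/2}$. Comparing with \eqref{closure} and using \eqref{tube} again,
\begin{equation}\label{drift}
\E_{x,z}[d_{i+1}(z')]\le(1+C\Delta t)\,d_i(z).
\end{equation}

\vspace{1mm}

\noindent{\it Step 3: Backward induction.} Let $(u_i)$ be the implicit Euler scheme for $u^m$. That is, $u_{N_T}=g(\cdot,m_T)$ and
\[
u_i(x)=\E\,u_{i+1}\big(x+b(x,m_{t_i})\Delta t+\sigma W_{\Delta t}\big)+f(t_i,x,m_{t_i},u_i(x))\Delta t .
\]
Its coefficients are Lipschitz in all variables, time included. So the $u_i$ are uniformly bounded and Lipschitz, and $|u_0-u^m(0,\cdot)|\le C\Delta t^{1/2}$ by the standard estimate for backward equations \cite{Zhang}. We show that
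\[
|\Psi_i(x,z)-u_i(x)|\le C_i\,d_i(z)\qquad\mbox{for all }x\in\T,\ z\in\R^k,\ i<N_T,
\]
with constants $C_i$ that are bounded independently of $i$, $K$ and $N_T$.

For $|z-z(t_i)|>r$, this follows from boundedness as soon as $C_i\ge C/r$. Now let $|z-z(t_i)|\le r$. For $i=N_T-1$, the claim follows from \eqref{tube}, \eqref{onestep}, the Lipschitz property of $g$, and $\Wc_1(\mu',\mu)\le C\Delta t^{1/2}$. For smaller $i$, the induction hypothesis and \eqref{drift} give
\[
\E_{x,z}\big|U_{i+1}(X',\mu')-u_{i+1}(X')\big|\le C_{i+1}(1+C\Delta t)\,d_i(z).
\]
Replacing $b(x,\mu)$ by $b(x,m_{t_i})$ in $X'$ changes $\E_{x,z}u_{i+1}(X')$ by at most $C\Delta t\,d_i(z)$. By \eqref{onestep} and the Lipschitz property of $f$ in $y$, we can take $C_i=(1+C\Delta t)C_{i+1}+C\Delta t$, which stays bounded. The theorem follows on choosing $i=0$ and $z=z(0)$. \ep

\end{document}
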